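# Technical Note—Which Risk Attitudes Keep the Convex Transformation Exact for Decisions Truncated by Affiliated Random Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gao (2019) give a convex transformation for decisions truncated by positively dependent random variables. Their risk-averse version needs all marginal costs to have the same sign. We determine which law-invariant convex risk measures make the transformation exact for every convex supermodular cost, with no sign condition. For two affiliated random variables, all of them do. For three or more, exactness for every affiliated distribution holds if and only if the risk measure has a dual penalty that is an increasing convex function of relative entropy. Among coherent measures this characterizes entropic value-at-risk, including its limits, the mean and the worst case. Only these two limits remain if affiliation is weakened to positive dependence. Under conditional value-at-risk the problem is strongly NP-hard, even for affiliated distributions with four scenarios. We apply the positive result to inventory substitution with random capacities and demands.

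**Keywords:** stochastic optimization • random capacity • affiliation • risk aversion • entropic value-at-risk

## 1. Introduction

The subject of this note is the problem

$$\inf_{u\in\mathcal U}\; l(u)+\rho[f(u\wedge\Xi)]. \tag{1}$$

A firm orders $u$ from suppliers with random capacities $\Xi$ and receives the componentwise minimum $u\wedge\Xi$. It pays $l$ on the order and $f$ on the delivery, and it evaluates the outcome with a risk measure $\rho$. Truncation makes (1) nonconvex.

For expected cost and independent capacities, Chen et al. (2018) obtain an equivalent convex problem by letting each delivery be a function of its own capacity. Chen and Gao (2019) and Feng et al. (2019) extend this to positively dependent capacities and supermodular costs by requiring those functions to be increasing. Related work on policies and algorithms also concerns expected cost or profit (Feng and Shanthikumar 2018, Chen et al. 2022, Federgruen et al. 2025).

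The strongest risk-averse result we know is theorem 5 of Chen and Gao (2019). It covers distortion risk measures, such as conditional value-at-risk (CVaR). Under dependence it assumes

$$\frac{\partial f}{\partial x_i}\,\frac{\partial f}{\partial x_j}\ge 0 .$$

This condition fails when one product can be short while another is in costly excess, as in their own substitution model. We therefore leave the convex supermodular cost unrestricted and ask *which risk attitudes the transformation tolerates*.

We answer this for law-invariant convex risk measures. If the capacities are affiliated, the transformation is exact for every measure whose dual penalty is an increasing convex function of relative entropy. This includes exponential utility and entropic value-at-risk. With three or more suppliers, no other measure is exact for all affiliated distributions. In particular, every distortion measure except the mean and the worst case fails. With two suppliers, every measure is exact. We also settle the question under the weaker dependence notion of Chen and Gao, for three or more suppliers, and show that the CVaR problem is NP-hard.

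The positive results combine the transformation technique of the papers above with standard tools of comparative statics under affiliation (Karlin and Rinott 1980, Milgrom and Weber 1982, Athey 2002). The difficulty of aggregating single crossing over several variables is studied by Quah and Strulovici (2012). Most of our work goes into the converse. It borrows local utility functions from Machina (1982) and the link between wealth effects and exponential utility from Pratt (1964).

Earlier characterizations of entropic criteria use time consistency (Kupper and Schachermayer 2009, Beiglböck et al. 2026), additivity (Mu et al. 2024), or independence (Blier-Wong et al. 2026). They lead to exponential certainty equivalents or their mixtures. Our property leads to a different class, whose coherent members are exactly the entropic values-at-risk.

Monotonicity is meant weakly. We write $\vee$ for the componentwise maximum, $x^+=x\vee0$, $x^-=(-x)^+$, and $E[X;A]=E[X\mathbf 1_A]$. Costs are bounded random variables on a standard atomless probability space with measure $P$. For a probability measure $Q\ll P$, the relative entropy is $H(Q)=E_Q\log(dQ/dP)$. Suprema over $Q$ range over those with $H(Q)<\infty$. All proofs are in the appendix.

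## 2. Transformation Technique Under Risk Aversion

We assume the following throughout.

**Assumption 1.**

(A1.a) *$\Xi$ takes values in $\mathbb R^n_+$. The set $\mathcal U\subseteq\mathbb R^n_+$ is nonempty, and $0\le w\le u\in\mathcal U$ implies $w\in\mathcal U$.*

(A1.b) *$l:\mathbb R^n_+\to\mathbb R$ is increasing.*

(A1.c) *$f:\mathbb R^n_+\to\mathbb R$ is continuous, convex, and supermodular.*

Let $\mathcal V(u)$ be the set of *rules* $v(\xi)=(v_1(\xi_1),\dots,v_n(\xi_n))$ in which each $v_j$ is increasing and $0\le v_j(s)\le u_j\wedge s$. The transformed problem of Chen and Gao, written for a general risk measure, is

$$\inf\;\{\,l(u)+\rho[f(v(\Xi))] : u\in\mathcal U,\ v\in\mathcal V(u)\,\}. \tag{2}$$

Call $\rho$ *exact for $\Xi$* if (1) and (2) have the same value for all $\mathcal U,l,f$ satisfying Assumption 1. Equivalently,

$$\inf_{0\le w\le u}\rho[f(w\wedge\Xi)]\le\rho[f(v(\Xi))]\qquad\text{for all } f,\ u,\ v\in\mathcal V(u). \tag{3}$$

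Condition (3) is necessary because we may take $l=0$ and $\mathcal U=[0,u]$. It is sufficient by (A1.a) and (A1.b), since truncations are rules.

**Definition 1.** A *risk measure* is a law-invariant, increasing, convex functional $\rho:L^\infty\to\mathbb R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is also positively homogeneous. It is of *entropic type* if

$$\rho(X)=\sup_Q\{E_QX-\psi(H(Q))\} \tag{4}$$

for some increasing convex $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$.

Problem (2) is convex for every risk measure when $l$ and $\mathcal U$ are convex. The main examples of entropic type are

$$e_\tau(X)=\tau\log Ee^{X/\tau},\qquad \mathrm{EVaR}_\eta(X)=\sup\{E_QX:H(Q)\le\eta\},$$

with $\tau>0$ and $\eta\in[0,\infty]$. These are the multiplier and constraint criteria of Hansen and Sargent (2001). The second is the entropic value-at-risk of Ahmadi-Javid (2012). We have $\mathrm{EVaR}_0=E$, and we write $e_0=\mathrm{EVaR}_\infty=\operatorname{ess\,sup}$. A *distortion measure* is a mixture of $\mathrm{CVaR}_\alpha$ over $\alpha\in[0,1]$, where $\mathrm{CVaR}_\alpha$ averages the worst $1-\alpha$ fraction of outcomes and $\mathrm{CVaR}_1=\operatorname{ess\,sup}$.

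**Definition 2.** The vector $\Xi$ is *affiliated* if

$$P(\Xi\in A)\,P(\Xi\in B)\le P(\Xi\in A\wedge B)\,P(\Xi\in A\vee B)$$

for all products of intervals $A,B$, where $A\wedge B=\{a\wedge b:a\in A,\,b\in B\}$ and similarly for $\vee$. It is *positively dependent* (Chen and Gao 2019) if, for every $j$, the conditional law of $\Xi_{-j}$ given $\Xi_j=s$ increases stochastically in $s$.

A log-supermodular density with respect to a product measure implies affiliation. For finite supports, affiliation means that the mass function is log-supermodular, and it implies positive dependence (Karlin and Rinott 1980). Examples include independent vectors and a common factor plus independent log-concave noise. Affiliation is preserved by appending an independent coordinate. It is also preserved when each new coordinate is an increasing function of one old coordinate. We do not require the support to be a product set.

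**Theorem 1.** *Let $\Xi$ be affiliated.*

(i) *Every risk measure of entropic type is exact for $\Xi$. For such a measure, (3) also holds for costs $f(x,Z)$ that depend on a random vector $Z$ with values in a compact box. Here we require that $(\Xi,Z)$ is affiliated and that $f$ is continuous, componentwise convex in $x$, and supermodular in $(x,z)$.*

(ii) *If $n\le2$, every risk measure is exact for $\Xi$.*

The main result is the converse.

**Theorem 2.** *Fix $n\ge3$.*

(i) *A risk measure is exact for every affiliated $\Xi$ if and only if it is of entropic type. The coherent measures with this property are precisely $\mathrm{EVaR}_\eta$, $\eta\in[0,\infty]$. The distortion measures with this property are precisely $E$ and $\operatorname{ess\,sup}$.*

(ii) *Let $U:\mathbb R\to\mathbb R$ be convex, increasing, and nonconstant. The criterion $EU(\cdot)$ satisfies (3) for every affiliated $\Xi$ if and only if $U$ is a positive affine transformation of $x$, or of $e^{\theta x}$ for some $\theta>0$.*

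(iii) *A risk measure is exact for every positively dependent $\Xi$ if and only if it is $E$ or $\operatorname{ess\,sup}$.*

Part (iii) shows that the risk-averse theorem of Chen and Gao does need some extra restriction on $f$. It also shows that affiliation in Theorem 1(i) cannot be replaced by positive dependence. These are statements about all instances. An excluded measure may still give equality in a particular model.

To see why entropy appears, note that a risk-averse firm acts as if expensive scenarios were more likely. A measure of entropic type reweights them by $e^{f/\tau}$. This factor is log-supermodular, so the capacities remain affiliated.

For the converse, suppose that a high capacity of supplier 1 signals a low cost from supplier 3. Through its interaction with supplier 2, a delivery from supplier 1 can be made either a gamble or a hedge. An increasing rule lets the firm buy more of it when the news is good. A fixed order is optimal in both cases only if local risk aversion does not depend on the cost level. The reweighting must therefore be exponential, and for a coherent measure its entropy turns out to be constant.

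### Complexity Under CVaR

The failure of (2) leaves open whether another reformulation could work. For CVaR, the problem itself is hard.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$. Problem (1) with $\rho=\mathrm{CVaR}_\alpha$ and $n$ part of the input is strongly NP-hard. This holds even if $l=0$, $\mathcal U$ is a box, $\Xi$ is affiliated with four scenarios, and $f$ is an explicit piecewise linear function satisfying (A1.c).*

With $\mathrm{EVaR}_\eta$ in place of CVaR, Theorem 1 turns the same instances into convex programs with $O(n)$ variables.

## 3. An Application: Risk-Averse Inventory Substitution

We use the model in section 3 of Chen and Gao (2019). There are $n$ products, and product $i$ may serve demand class $j\ge i$ at unit cost $s_{ij}$. The holding and shortage cost vectors are $h$ and $p$. For stock $y\ge0$ and demand $d\ge0$, the allocation cost is

$$L(y\mid d)=\min_{w,o,b\ge0}\Big\{h^\top o+p^\top b+\sum_{i\le j}s_{ij}w_{ij}\;:\;\sum_{j\ge i}w_{ij}+o_i=y_i\ \forall i,\ \ \sum_{i\le j}w_{ij}+b_j=d_j\ \forall j\Big\}.$$

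The firm starts with inventory $x\ge0$ and faces capacities $K\ge0$ and demands $D\ge0$. It pays $c_o\ge0$ per unit ordered and $c_e$ per unit received. Its problem is

$$\inf_{u\ge0}\;c_o^\top u+\rho\big[c_e^\top(u\wedge K)+L(x+u\wedge K\mid D)\big]. \tag{5}$$

The risk measure applies to supply and demand risk together.

**Theorem 4.** *Suppose that $\rho$ is of entropic type, $D$ is bounded, and $(K,-D)$ is affiliated. Then (5) has the same value as the convex problem*

$$\inf\big\{c_o^\top u+\rho\big[c_e^\top v(K)+L(x+v(K)\mid D)\big]:u\ge0,\ v\in\mathcal V(u)\big\}. \tag{6}$$

*This value is convex in $x$.*

The dependence condition holds if $K$ and $D$ are each affiliated and are independent of one another. It also allows low capacities to accompany high demands.

The conclusion fails for CVaR. Take two products with $x=c_o=c_e=0$, $h=(2,0)$, $p=(1,10)$, $s_{11}=s_{22}=0$, and $s_{12}=12$. Let $K_1=K_2$ be uniform on $\{1,2\}$, let $D_1$ be independent and uniform on $\{0,10\}$, and let $D_2=2$. It is optimal to take all of product 2.

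If product 1 delivers $a$ at low capacity and $a'$ at high capacity, the four costs are $20-a$, $10+2a$, $10-a'$, and $2a'$. The last is the smallest, so $\mathrm{CVaR}_{1/4}=(40+a-a')/3$. A truncation has $a'-a\le1$, and (5) has value $13$. The rule $(a,a')=(0,2)$ gives $38/3$ in (6). Theorem 1(ii) does not apply, because demand acts as a third random coordinate.

## Appendix. Proofs of Lemmas and Theorems

Risk measures are 1-Lipschitz in the supremum norm and do not increase under conditional expectation (Jouini et al. 2006; Föllmer and Schied 2016, chapter 4). We also use two elementary facts. Property (3) passes to pointwise infima of criteria. A convex function of a linear form with nonnegative coefficients is convex and supermodular.

### A.1. Sufficiency

**Lemma 1.** *If a risk measure satisfies (3) for all finitely supported affiliated vectors of a given dimension, it does so for all affiliated vectors of that dimension. The same holds with the additional vector $Z$ of Theorem 1(i).*

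*Proof.* Fix $u$, $v$, and $\delta>0$. For each $j$, split $\mathbb R_+$ into finitely many intervals on which both $u_j\wedge s$ and $v_j(s)$ vary by at most $\delta$. Replace $\Xi_j$ by a fixed representative of its interval. Treat the coordinates of $Z$ likewise, using intervals of length at most $\delta$.

The new vector is affiliated and finitely supported. Each coordinate of $v(\Xi)$, $Z$, and $w\wedge\Xi$ changes by at most $\delta$, for every $0\le w\le u$. Since $f$ is uniformly continuous on compact sets and $\rho$ is Lipschitz, letting $\delta\to0$ proves the claim. ∎

**Lemma 2.** *Let $S\subseteq\mathbb R_+$, and let $v:S\to[0,c]$ be increasing with $v(s)\le s$. Let each $G(\cdot,s)$ be continuous and convex on $[0,c]$. Suppose that no $x<x'$ and $s<s'$ satisfy*

$$G(x',s)>G(x,s)\quad\text{and}\quad G(x',s')<G(x,s'). \tag{7}$$

*Then some $w\in[0,c]$ satisfies $G(w\wedge s,s)\le G(v(s),s)$ for all $s\in S$.*

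*Proof.* The set $I(s)=\{x:G(x,s)\le G(v(s),s)\}$ is a compact interval containing $v(s)$. If $I(s)$ and $I(s')$ were disjoint with $s<s'$, then $x=v(s)$ and $x'=v(s')$ would satisfy (7). So the intervals intersect pairwise and have a common point $w$. The point $w\wedge s$ lies between $w$ and $v(s)$, and hence in $I(s)$. ∎

**Proof of Theorem 1.** By Lemma 1, assume a finite support with log-supermodular mass function $\pi$.

(i) First let $\rho=e_\tau$ with $\tau>0$. Fix $j$ and set

$$G(x,s)=\sum_{\xi_{-j},z}\pi(s,\xi_{-j},z)\exp\{f(x,v_{-j}(\xi_{-j}),z)/\tau\}.$$

This is convex in $x$. The summand is log-supermodular in all its arguments, and summing out coordinates preserves that property (Karlin and Rinott 1980). Thus $G(x',s)G(x,s')\le G(x,s)G(x',s')$ for $x<x'$ and $s<s'$, which excludes (7).

Lemma 2 replaces $v_j$ by a truncation without raising the cost. The new rule is still in $\mathcal V(u)$, so repeating over $j$ proves (3). Letting $\tau\downarrow0$ gives (3) for $e_0$, since $e_\tau\to e_0$ uniformly on a finite probability space.

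It remains to show that (4) implies

$$\rho(X)=\inf_{\tau\ge0}\{e_\tau(X)+\psi^*(\tau)\},\qquad \psi^*(\tau)=\sup_{\eta\ge0}\{\tau\eta-\psi(\eta)\}.$$

The function $\varphi(\eta)=\mathrm{EVaR}_\eta(X)$ is bounded and concave on $[0,\infty)$, and $\rho(X)=\sup_\eta\{\varphi(\eta)-\psi(\eta)\}$. The Gibbs variational formula gives $\sup_\eta\{\varphi(\eta)-\tau\eta\}=e_\tau(X)$ for $\tau\ge0$. For $\tau<0$ this supremum is infinite. If $\psi$ is finite somewhere on $(0,\infty)$, the identity is Fenchel duality (Rockafellar 1970, theorem 31.1). Otherwise both sides equal $EX$.

(ii) We may take $n=2$. First consider the criterion $EU(\cdot)$ with $U$ convex and increasing. Put $G(x,s)=\sum_y\pi(s,y)U(f(x,v_2(y)))$. For $x<x'$, let

$$\Delta(y)=U(f(x',v_2(y)))-U(f(x,v_2(y))),\qquad A_\pm(s)=\sum_y\pi(s,y)\Delta(y)^\pm .$$

By supermodularity, $\Delta(y)<0<\Delta(y')$ implies $y<y'$. Affiliation then gives $A_+(s)A_-(s')\le A_-(s)A_+(s')$ for $s<s'$, which excludes (7). Applying Lemma 2 to each coordinate in turn proves (3) for $EU(\cdot)$.

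For a general $\rho$, set $\rho_\epsilon=(1-\epsilon)\rho+\epsilon E$ and $f_\epsilon=f+\epsilon|x|^2$. Identify rules that agree on the support. Let $v^*$ minimize $\rho_\epsilon[f_\epsilon(v(\Xi))]$ over $\mathcal V(u)$, and put $X^*=f_\epsilon(v^*(\Xi))$.

Among functions on the support, $X^*$ minimizes $\rho_\epsilon$ over the convex set $\{X:X\ge f_\epsilon(v(\Xi))\text{ for some }v\in\mathcal V(u)\}$. Hence there is a subgradient $X\mapsto E[qX]$ of $\rho_\epsilon$ at $X^*$ such that $v^*$ minimizes $E[qf_\epsilon(v(\Xi))]$. Since $q\ge\epsilon$ and $f_\epsilon$ is strictly convex, $v^*$ is the only minimizer.

If $X^*(\xi)<X^*(\xi')$, then $q(\xi)\le q(\xi')$. Otherwise, averaging $X^*$ over these two atoms would raise $E[qX^*]$ without raising $\rho_\epsilon$, contrary to the subgradient inequality. So there is a convex increasing $U$ with $q(\xi)\in\partial U(X^*(\xi))$ for all $\xi$. The first step gives $w\in[0,u]$ with

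$$0\ge EU(f_\epsilon(w\wedge\Xi))-EU(X^*)\ge E\big[q\,(f_\epsilon(w\wedge\Xi)-X^*)\big].$$

Uniqueness forces $v^*(\Xi)=w\wedge\Xi$. Now let $\epsilon\downarrow0$. ∎

### A.2. Necessity for Coherent Risk Measures

In this subsection, $\rho$ is coherent and exact for every affiliated vector in $\mathbb R^3_+$.

We use the representation of Kusuoka (2001), whose continuity hypothesis is automatic by Jouini et al. (2006). After taking the closure of the representing set, it reads

$$\rho(X)=\max_{\nu\in\mathcal N}S_\nu(X),\qquad S_\nu(X)=\int_{[0,1]}h_X\,d\nu. \tag{8}$$

Here $h_X$ is the left-continuous quantile function, with $h_X(1)=\operatorname{ess\,sup}X$. The set $\mathcal N$ is weakly compact and consists of probability measures $\nu=\sigma(r)\,dr+\lambda\delta_1$ with $\sigma\ge0$ increasing and right-continuous. The distribution function $\Gamma_\nu$ of $\nu$ is convex. The number $S_\nu(X)$ is the mean of the distribution $\Gamma_\nu\circ F_X$, where $F_X$ is the distribution function of $X$.

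Call $h\in C^1[0,1]$ *regular* if $h'>0$. Call a regular $h$ *generic* if $\max_{\nu\in\mathcal N}\int h\,d\nu$ has a unique maximizer. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (Phelps 1993). Every maximizer is a subgradient of this maximum, so the generic functions are dense in the open set of regular ones.

In Lemmas 3–5, fix a generic $h$ with maximizer $\nu=\sigma\,dr+\lambda\delta_1$. After a translation, $h(0)=0$. Put $b=h(1)$. Let $W$ have quantile function $h$, distribution function $F$, and density $p$, which is continuous and positive on $[0,b]$. Define

$$q(x)=\sigma(F(x))\quad(x<b),\qquad U(x)=\int_0^xq\quad(x\le b).$$

Thus $q(x)=q(0)$ for $x<0$. The function $U$ is convex and increasing, and it is finite at $b$ because $\int_0^b qp\le1$.

**Lemma 3.** *Fix $C>0$. Consider random variables $X\ge-C$ such that*

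$$|F_X(x)-F(x)|\le C\epsilon\,(1-F(x))\quad\text{for all }x. \tag{9}$$

*Uniformly over such $X$, as $\epsilon\downarrow0$,*

$$\rho(X)\ge S_\nu(X)=\rho(W)+EU(X)-EU(W)+o(\epsilon).$$

*If also $X\ge-C\epsilon$, then $\rho(X)$ has the same expansion.*

*Proof.* Condition (9) implies $X\le b$. For every $\nu'\in\mathcal N$,

$$S_{\nu'}(X)-S_{\nu'}(W)=\int_{-C}^b\big[\Gamma_{\nu'}(F)-\Gamma_{\nu'}(F_X)\big]\,dx. \tag{10}$$

The slope of $\Gamma_{\nu'}$ at $r<1$ is at most $1/(1-r)$. When $C\epsilon\le1/2$, the integrand is therefore bounded in absolute value by $2C\epsilon$. Also,

$$EU(X)-EU(W)=\int_{-C}^b q\,(F-F_X)\,dx, \tag{11}$$

and this integrand is bounded in absolute value by $C\epsilon$.

Take any sequences $\epsilon_k\to0$ and $X_k$ satisfying the hypotheses. For almost every $x<b$, the chord slopes of $\Gamma_\nu$ between $F(x)$ and $F_{X_k}(x)$ tend to $q(x)$. Where these two values coincide, both integrands vanish. By dominated convergence, (10) with $\nu'=\nu$ differs from (11) by $o(\epsilon_k)$. This proves the first claim.

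For the second, let $\nu_k$ attain (8) at $X_k$. By the uniform bound on (10), every limit point of $\nu_k$ is a maximizer at $h$. Hence $\nu_k\to\nu$. Slopes of convergent convex functions converge at interior points where the limit is differentiable. So the chord slopes of $\Gamma_{\nu_k}$ also tend to $q(x)$ for almost every $x\in(0,b)$. For $x<0$, both integrands are eventually zero. Therefore

$$\rho(X_k)=S_{\nu_k}(W)+EU(X_k)-EU(W)+o(\epsilon_k).$$

Since $S_{\nu_k}(W)\le\rho(W)$, this is the required upper bound. ∎

**Lemma 4.** *Either $q\equiv0$, or $q(x)=q(0)e^{\theta x}$ on $[0,b)$ with $q(0)>0$ and $\theta\ge0$.*

*Proof.* Suppose $q\not\equiv0$, and write $R_d(s)=E[q(W+d);W\le s]$. Take continuity points $0<s<t<b$ of $q$ with $R_0(t)>0$. Choose $M>0$ such that

$$2M<t,\qquad t+2M<b,\qquad q(t-2M)>0.$$

Let $0<|d|<M$ and $\kappa=R_d(t)/R_0(t)$.

*Step 1: The instance.* Let $Y$ be Bernoulli($\epsilon$) and independent of $W$. Set

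$$\Xi_1=2b\,\mathbf 1\{W\le t\}+b\,\mathbf 1\{W\le s\},\qquad \Xi_2=Y,\qquad \Xi_3=b-W.$$

Each coordinate is an increasing function of $Y$ or of $b-W$, so $\Xi$ is affiliated. Take $u=(b+|d|,1,b)$ and

$$f_\epsilon(x)=(b-x_3-d^-x_2)^+-Mx_2+\big(x_1-b-|d|+(M+|d|+d^+)x_2\big)^+-\kappa\epsilon x_1 .$$

This function satisfies (A1.c). It decreases in $x_3$, so we may always take $x_3=\Xi_3$. Write $T(x_1,y)=f_0(x_1,y,b-W)$. For $0\le x_1\le b+|d|$ and $0\le y\le1$,

$$\begin{aligned}
T(x_1,0)&=W,\\
T(x_1,1)&=(W+d)^++x_1-b&&\text{if }x_1\ge b,\\
T(0,y)&=W-(M+d^-)y&&\text{on }\{W>t\}.
\end{aligned}$$

Consider rules indexed by $(z,z',y)$, with $0\le z\le z'\le b+|d|$ and $0\le y\le1$. They deliver $x_2=yY$, and

$$x_1=z\,\mathbf 1\{s<W\le t\}+z'\,\mathbf 1\{W\le s\}.$$

The truncations are the rules with $z=z'$. The cost is $X=T(x_1,yY)-\kappa\epsilon x_1$.

*Step 2: Expansion.* On $\{W\le t\}$, convexity in $y$ gives $X\le t+2|d|$. On $\{W>t\}$ we have $X\le W$, with equality when $Y=0$. These facts give (9) for $x\ge t+2M$. For smaller $x$, (9) holds because $|X-W|=O(\epsilon)$ when $Y=0$, $p$ is bounded, and $F(t+2M)<1$. Moreover, $X\ge-2b\kappa\epsilon$ when $y=1$ and $z\ge b$.

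The function $U$ is Lipschitz on $(-\infty,t+2M]$ and differentiable at $W$ almost surely. Conditioning on $Y$ therefore gives, uniformly over the rules,

$$EU(X)-EU(W)=\epsilon\,\Phi(z,z',y)+o(\epsilon),$$

$$\Phi(z,z',y)=E\big[U(T(x_1,y))-U(W)-\kappa q(W)x_1\big].$$

*Step 3: The best truncation.* Taking a subgradient of $T$ at $(b,1)$ gives

$$T(z,y)\ge(W+d)^++(z-b)-2|d|(1-y).$$

On $\{W>t\}$ we have $T(0,y)\ge T(0,1)+M(1-y)$ and $T(0,1)\ge t-2M$. By convexity of $U$,

$$\begin{aligned}\Phi(z,z,y)-\Phi(b,b,1)\ge{}&(z-b)\,[R_d(t)-\kappa R_0(t)]\\&+(1-y)\big[Mq(t-2M)P(W>t)-2|d|R_d(t)\big].\end{aligned}$$

The first bracket is zero. The second is positive for small $|d|$, since $R_d(t)\le q(t+M)$. For such $d$, the point $(b,b,1)$ minimizes $\Phi$ over truncations.

*Step 4: Exactness.* Apply (3) to the rule $(b,z',1)$ with $b<z'\le b+|d|$. Use the lower bound of Lemma 3 for the truncations and its full expansion for the rule. Letting $\epsilon\downarrow0$ gives $\Phi(b,z',1)\ge\Phi(b,b,1)$. The right derivative in $z'$ at $b$ is $R_d(s)-\kappa R_0(s)$, so

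$$R_d(s)R_0(t)-R_d(t)R_0(s)\ge0. \tag{12}$$

This holds for small $d$ of *both* signs, with equality at $d=0$.

By Fubini's theorem,

$$\frac{R_d(s)-R_0(s)}d=\int\Big[\frac1d\int_{y-d}^{y}p(x)\mathbf 1_{[0,s]}(x)\,dx\Big]dq(y)\ \longrightarrow\ J(s):=\int_{(0,s)}p\,dq$$

as $d\to0$, because the Stieltjes measure $dq$ has no atom at $0$ or $s$. The same holds at $t$. So the left side of (12) is differentiable at its local minimum $d=0$, and $J(s)R_0(t)=J(t)R_0(s)$.

Put $\theta=J(t)/R_0(t)\ge0$. Varying $s$ gives $p\,dq=\theta pq\,dx$ on $(0,t)$. Hence $q(x)=q(0)e^{\theta x}$ on $[0,t)$, and $q(0)>0$ because $R_0(t)>0$. Finally let $t\uparrow b$. ∎

**Lemma 5.** *If $q\not\equiv0$, then $\lambda=0$.*

*Proof.* Suppose $\lambda>0$, and fix $\gamma\in(0,1)$. Let $B,B',Y$ be Bernoulli with means $\gamma\epsilon,\epsilon,\epsilon$, independent of each other and of $W$. Set

$$\Xi_1=B\vee\big(2B'\,\mathbf 1\{W\le b/2\}\big),\qquad\Xi_2=Y,\qquad\Xi_3=b-W.$$

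With $(a_0,a_1,a_2)=(1-\gamma\epsilon,\ \gamma\epsilon,\ \epsilon/(1-\epsilon))$, we have

$$P(\Xi_1=i\mid\Xi_3=\xi)=a_i\,\big(1-\epsilon\mathbf 1\{\xi\ge b/2\}\big)\,\mathbf 1\{i\le1\text{ or }\xi\ge b/2\}.$$

The last factor is the indicator of a sublattice, so $\Xi$ is affiliated. Take $u=(1,1,b)$, $d=b/4$, and

$$f(x)=\big(b-x_3-d(x_1+x_2)\big)^++3d\,(x_1+x_2-1)^+ .$$

Again we may take $x_3=\Xi_3$. Define

$$G_1(m)=E\big[U((W-dm)^+)-U(W);\,W\le b/2\big],\qquad G_2(m)=E\big[U((W-dm)^+)-U(W)\big].$$

By Lemma 4, both are continuous and strictly decreasing on $[0,1]$.

Consider the rule $x_1=\mathbf 1\{\Xi_1=2\}$, $x_2=Y$. Its cost $X$ is nonnegative. It is at most $3b/4$ on $\{W\le b/2\}$ and at most $W$ elsewhere. Given $W$, it equals $W$ with probability at least $1-2\epsilon$. So Lemma 3 applies and gives

$$\rho(X)=\rho(W)+\epsilon\,[G_1(1)+G_2(1)]+o(\epsilon).$$

A truncation $(w_1,w_2,b)$ has cost

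$$X_w\ge X':=\big(W-dw_1\mathbf 1\{\Xi_1\ge1\}-dw_2Y\big)^+ .$$

The variable $X'$ satisfies (9) and has essential supremum $b$. The event $B=Y=1$ shows that $\operatorname{ess\,sup}X_w\ge b+d(2w_1+2w_2-3)^+$. Using the atom of $\nu$ at $1$ and Lemma 3 for $X'$,

$$\rho(X_w)\ge\rho(W)+\epsilon\,[\gamma G_2(w_1)+G_1(w_1)+G_2(w_2)]+\lambda d\,(2w_1+2w_2-3)^++o(\epsilon).$$

By (3), for each $\epsilon$ some $w$ has $\rho(X_w)\le\rho(X)$. Any limit point as $\epsilon\downarrow0$ satisfies

$$w_1+w_2\le\tfrac32,\qquad G_1(w_1)+G_2(w_2)\le G_1(1)+G_2(1)+\gamma|G_2(1)|.$$

On $\{w\in[0,1]^2:w_1+w_2\le3/2\}$, the left side of the second inequality exceeds $G_1(1)+G_2(1)$ by at least a positive constant independent of $\gamma$. A small $\gamma$ gives a contradiction. ∎

**Lemma 6.** *We have $\rho=\mathrm{EVaR}_\eta$ for some $\eta\in[0,\infty]$.*

*Proof.* If $\delta_1\in\mathcal N$, then $\rho=\operatorname{ess\,sup}$. Suppose otherwise. By Lemmas 4 and 5, the maximizer at each generic $h$ has the form

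$$\nu_{\theta,h}(dr)=\frac{e^{\theta h(r)}\,dr}{\int_0^1e^{\theta h}},\qquad 0\le\theta<\infty .$$

Approximate a regular $h$ by generic functions. Their parameters are bounded, since otherwise $\delta_1$ would be a limit point of $\mathcal N$. Passing to a limit, every regular $h$ has a maximizer $\nu_{\theta(h),h}\in\mathcal N$.

Suppose $\theta(h)=0$ for some regular $h$. Every $\nu\in\mathcal N$ has $\Gamma_\nu(r)\le r$, and

$$0\ge\int h\,d\nu-\int_0^1 h\,dr=\int_0^1h'(r)\,(r-\Gamma_\nu(r))\,dr .$$

So every $\nu\in\mathcal N$ is Lebesgue measure, and $\rho=E$.

Now suppose $\theta(h)>0$ for all regular $h$. Join two regular functions by $h_t=(1-t)h_0+th_1$, and put

$$m(t)=\max_{\nu\in\mathcal N}\int h_t\,d\nu,\qquad\Lambda(\theta,t)=\log\int_0^1e^{\theta h_t}\,dr .$$

The function $m$ is Lipschitz, and $\theta(t)=\theta(h_t)$ solves $\partial_\theta\Lambda=m(t)$. Since $\partial^2_\theta\Lambda>0$, the implicit function theorem shows that $\theta(t)$ is Lipschitz. So is the relative entropy of the maximizer $\nu_t=\nu_{\theta(t),h_t}$ with respect to Lebesgue measure,

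$$\eta(t)=\theta(t)m(t)-\Lambda(\theta(t),t).$$

Wherever $m$ is differentiable, $m'(t)=\int(h_1-h_0)\,d\nu_t$. Also $\partial_t\Lambda=\theta\int(h_1-h_0)\,d\nu_t$. Hence, almost everywhere,

$$\eta'=\theta'\,(m-\partial_\theta\Lambda)+\theta m'-\partial_t\Lambda=0 .$$

Thus the maximizers at all regular functions have the same entropy $\eta$.

Let $W$ have a regular quantile function with parameter $\theta$. If $H(Q)\le\eta$, the Gibbs inequality gives

$$E_QW\le\big(\eta+\log Ee^{\theta W}\big)/\theta=\rho(W),$$

with equality at the exponential tilt. So $\rho(W)=\mathrm{EVaR}_\eta(W)$.

Uniform approximation extends the equality to continuous quantile functions. A general $h_X$, extended by $h_X(0+)$ on $(-\infty,0]$, is the increasing pointwise limit of the continuous functions $k\int_{r-1/k}^rh_X$. Both risk measures have representations (8), so monotone convergence completes the proof. ∎

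### A.3. Proofs of Theorems 2–4

**Proof of Theorem 2.** Constant coordinates can be appended to any instance, so for necessity it suffices to take $n=3$.

(i) Sufficiency is Theorem 1(i), and the coherent case is Lemma 6. For a distortion measure we may take $\mathcal N=\{\nu\}$, so that every regular $h$ is generic. By Lemmas 4 and 5, either $\nu=\delta_1$ or $\nu=\nu_{\theta(h),h}$ for every regular $h$. In the second case, two choices of $h$ that are not affinely related force $\theta=0$.

Now let $\rho$ be any risk measure that is exact for all affiliated vectors. For $a>0$ define

$$\rho_a(X)=\inf_{s>0}\,s\,[\rho(X/s)+a].$$

This is a coherent risk measure; convexity follows from convexity of the perspective of $\rho$. It satisfies (3), because $f/s$ satisfies (A1.c) and (3) passes to infima. By Lemma 6, $\rho_a=\mathrm{EVaR}_{\eta(a)}$.

We claim that

$$\rho(X)=\sup_{a>0}\{\rho_a(X)-a\}. \tag{13}$$

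Taking $s=1$ gives "$\ge$". For the reverse, let $m$ be a subgradient of $r\mapsto\rho(rX)$ at $r=1$. Then $a_0=m-\rho(X)\ge0$ and $\rho(rX)+a_0\ge rm$ for all $r$. So $\rho_a(X)\ge m$ for $a>a_0$, and letting $a\downarrow a_0$ proves (13).

Next we show that $\eta(\cdot)$ is concave. If $P(A_L)=e^{-L}$, then

$$\lim_{L\to\infty}L\cdot\mathrm{EVaR}_\eta(\mathbf 1_{A_L})=\eta .$$

This is immediate for $\eta\in\{0,\infty\}$. Otherwise, for $L>\eta$, the value $x=\mathrm{EVaR}_\eta(\mathbf 1_{A_L})$ solves

$$xL-(1-x)\log(1-e^{-L})+x\log x+(1-x)\log(1-x)=\eta .$$

Hence $x\le(\eta+\log2)/L\to0$, and then $xL\to\eta$.

Each function $a\mapsto L\rho_a(\mathbf 1_{A_L})$ is nonnegative, increasing, and concave. Their limit $\eta(\cdot)$ is therefore either identically infinite, or finite, increasing, and concave. In both cases $\psi(r)=\inf\{a>0:\eta(a)\ge r\}$ is increasing and convex, with $\psi(0)=0$. Exchanging the suprema over $a$ and $Q$ in (13) gives (4).

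(ii) Sufficiency follows from Theorem 1(i) for $E$ and $e_{1/\theta}$. For necessity, take an interval on which $U$ is nonconstant and at whose left endpoint $U$ is differentiable. Translate it to $[0,b]$, and let $W$ be uniform on it.

Let $\widetilde U$ equal $U$ on $[0,b]$ and follow the tangent at $0$ to the left. For $X\le b$ we have $EU(X)\ge E\widetilde U(X)$, with equality up to $o(\epsilon)$ if $X\ge-C\epsilon$. The proof of Lemma 4 uses only these two estimates, monotonicity of the criterion, and (3). It therefore applies with $q$ the right derivative of $\widetilde U$, and gives $U'(x)=ce^{\theta x}$ on the interval, with $c>0$ and $\theta\ge0$. Such intervals exhaust $\mathbb R$.

(iii) Suppose $\rho$ is exact for all positively dependent vectors. Then so is each $\rho_a$. By Lemma 1, $\rho$ is also exact for all affiliated vectors, so $\rho_a=\mathrm{EVaR}_{\eta(a)}$ as in part (i). We exclude $0<\eta(a)<\infty$. It then follows that $\eta\equiv0$ or $\eta\equiv\infty$, and (13) gives $\rho=E$ or $\rho=\operatorname{ess\,sup}$.

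Fix $0<\eta<\infty$. Let $(\Xi_1,\Xi_2)$ have masses proportional to the following entries.

| | $\Xi_2=0$ | $\Xi_2=1$ | $\Xi_2=2$ | $\Xi_2=3$ |
|---|---|---|---|---|
| $\Xi_1=0$ | $\gamma$ | 2 | 0 | 0 |
| $\Xi_1=1$ | 0 | 2 | 2 | 0 |
| $\Xi_1=2$ | 0 | 2 | 1 | 1 |

The normalized rows increase stochastically, and so do the normalized columns. Thus the vector is positively dependent. Choose $\gamma>0$ with $P(\Xi_2=0)<e^{-\eta}$. Then $\mathrm{EVaR}_\eta(-\Xi_2)$ is attained by a unique $Q$, whose density is proportional to $e^{-\theta\Xi_2}$ for some $0<\theta<\infty$. Since $e^{-3\theta}<e^{-2\theta}$,

$$\kappa':=Q(\Xi_2\ge2\mid\Xi_1=2)<\kappa:=Q(\Xi_2\ge2\mid\Xi_1\ge1).$$

Take $u=(1,3)$ and $f(x)=-x_2+\delta[(x_1+x_2-2)^+-\kappa x_1]$ with $0<\delta<1$. This decreases in $x_2$, so take $x_2=\Xi_2$. For $x_1\in[0,1]$, the bracket equals

$$(\Xi_2-2)^++x_1\,(\mathbf 1\{\Xi_2\ge2\}-\kappa).$$

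Evaluating under $Q$ shows that every truncation has risk at least $c_\delta=\mathrm{EVaR}_\eta(-\Xi_2)+\delta E_Q(\Xi_2-2)^+$. By Danskin's theorem, the rule $x_1=\mathbf 1\{\Xi_1=2\}$ has risk $c_\delta+\delta Q(\Xi_1=2)(\kappa'-\kappa)+o(\delta)$. So (3) fails for small $\delta$.

Conversely, let $\Xi$ be positively dependent. Exactness of $E$ is the result of Chen and Gao (2019). It also follows from Lemma 2, since $E[f(x,v_{-j}(\Xi_{-j}))\mid\Xi_j=s]$ is supermodular in $(x,s)$.

For the essential supremum, put $w_j=\operatorname{ess\,inf}v_j(\Xi_j)$, so that $w\wedge\Xi=w$ almost surely. Conditioning on one coordinate at a time and using Chebyshev's covariance inequality gives

$$P\big(v_j(\Xi_j)\le w_j+\delta\ \ \forall j\big)\ge\prod_jP\big(v_j(\Xi_j)\le w_j+\delta\big)>0$$

for every $\delta>0$. By continuity, $f(w)\le\operatorname{ess\,sup}f(v(\Xi))$. ∎

**Proof of Theorem 3.** We reduce from Exact Cover, which is NP-complete (Karp 1972). Given nonempty sets $C_1,\dots,C_k\subseteq\{1,\dots,m\}$, it asks whether some of them partition $\{1,\dots,m\}$.

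Put $p=(1+\alpha)/2$, $r=\alpha/p$, and $c=p(1-r)>0$. Define $\beta>0$ by $(1-p)(\beta r-1)=c$. Let $S\in\{1,2\}$ and $Y\in\{0,1\}$ be independent, with $P(S=2)=p$ and $P(Y=1)=r$. The vector $\Xi=(S,\dots,S,Y)\in\mathbb R^{k+2}$ is affiliated and has four scenarios. Take $\mathcal U=[0,2]^{k+1}\times[0,1]$. With $N_i(x)=\sum_{j:\,i\in C_j}x_j$ and $M=2m(\beta k+1)$, let

$$f(x)=\sum_{i=1}^m\Big[\beta\big(N_i(x)+2kx_{k+2}-2k\big)^+-\big(N_i(x)\wedge2\big)\Big]-M(x_{k+1}+x_{k+2}).$$

This function satisfies (A1.c). It decreases in its last two arguments, so take $u_{k+1}=2$ and $u_{k+2}=1$.

The sum over $i$ varies by at most $M$ on $\mathcal U$. Hence $(S,Y)=(2,1)$ is a cheapest scenario, and its probability is $\alpha$. CVaR is the conditional mean over the other three. Write $a_j=u_j\wedge1$. Up to an explicit additive constant, $(1-\alpha)\mathrm{CVaR}_\alpha$ equals

$$\begin{aligned}
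&\sum_i\Big[(1-p)\big(\beta rN_i(a)-(N_i(a)\wedge2)\big)-c\,(N_i(u)\wedge2)\Big]\\
&\quad\ge c\sum_i\big[N_i(a)-(N_i(u)\wedge2)\big]\ \ge\ c\sum_i\big[\tfrac12N_i(u)-(N_i(u)\wedge2)\big]\ \ge\ -cm .
\end{aligned}$$

The second inequality is tight exactly when $u_j\in\{0,2\}$ for all $j\le k$. The third is tight exactly when $N_i(u)=2$ for all $i$. Together these conditions make the first tight as well. So the value $-cm$ is attained if and only if an exact cover exists. For fixed $\alpha$, all numerators and denominators in the instance are polynomially bounded. ∎

**Proof of Theorem 4.** Put $z=-d$. Linear programming duality gives

$$L(y\mid -z)=\max\{a^\top y+g^\top z:\ a\le h,\ g\ge-p,\ a_i-g_j\le s_{ij}\ \ \forall i\le j\}.$$

Thus $L$ is polyhedral and convex, and it is finite and continuous for $y,d\ge0$. The feasible set is a lattice, and the objective is supermodular in $(a,g,y,z)$. Maximization over a lattice preserves supermodularity (Topkis 1998, theorem 2.7.6), so $L(y\mid-z)$ is supermodular in $(y,z)$.

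Apply Theorem 1(i) with $Z=-D$ and $f(w,z)=c_e^\top w+L(x+w\mid-z)$. This shows that (5) and (6) have the same value. Problem (6) is jointly convex in $(x,u,v)$, so its value is convex in $x$. ∎
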